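# Persistent latent Gaussian count time series: A cube-root information bound and Diophantine minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study vector count series obtained by quantile transformations of a latent Gaussian vector autoregression. With the stability constants held fixed, the latent transition matrix can be estimated at the same rate in the sample size $T$ as if the Gaussian series were observed. We show that this equivalence fails for persistent series. Let the innovation covariance be $\epsilon$ times the stationary covariance, with $\epsilon$ small and $T\ge 1/\epsilon$. For nondegenerate stochastic cycles, Gaussian observations give squared error of order $\epsilon/T$. From counts with more than two moments, no estimator improves on $\epsilon^{1/3}/T$, up to logarithms. A corresponding Fisher information bound holds in any dimension under bounded cross-correlations. For fair binary marginals we determine the minimax rate up to logarithms. It depends on the rational approximations of the cycle frequency and ranges from $\epsilon^{1/3}/T$ to $1/(\epsilon T)$. For other marginals, a new estimator attains the cube-root bound for one cycle, up to logarithms, at almost every frequency when $\epsilon=\log T/T$.

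## 1 Introduction

*The model:* Let $\{Z_t\}$ be a stationary $d$-dimensional Gaussian series with standard normal components and autocovariances $\Gamma_Z(h)=\mathrm E[Z_{t+h}Z_t']$. Given distribution functions $F_i$ on $\{0,1,2,\dots\}$, one observes
$$X_{i,t}=F_i^{-1}(\Phi(Z_{i,t})),\qquad i=1,\dots,d,\quad t=1,\dots,T. \tag{1.1}$$
The latent series follows a vector autoregression (VAR) whose innovations account for a fraction $\epsilon$ of the variance:
$$Z_t=\Psi Z_{t-1}+e_t,\qquad \operatorname{Var}(e_t)=\epsilon\,\Gamma_Z(0). \tag{1.2}$$
The series mixes in about $1/\epsilon$ steps. The target of estimation is $\Psi$.

*Literature review:* Jia et al. (2023) developed (1.1) for $d=1$. Düker, Lund and Pipiras (2024), henceforth DLP, estimate $\Gamma_Z$ by applying an inverse link function to the sample autocovariances of the counts. They derive error bounds for a sparse latent VAR and compare them with those of Basu and Michailidis (2015) for an observed VAR. Their conclusion that the rates agree treats the stability constants as fixed. For the cycles studied below, their Proposition 4.1 and Lemma 4.1 give a squared error bound that is at best of order $s\log d/(\epsilon^2T)$, where $s$ is the sparsity. Crawford et al. (2026) prove asymptotic normality of the associated Yule–Walker estimator in a fixed model. Mathur, Keret and Shojaie (2026) give upper bounds for a related Poisson log-normal model.

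When $Z_t$ is observed, persistence helps: least squares becomes more accurate as the roots approach the unit circle (Chan and Wei, 1988; Simchowitz et al., 2018). To our knowledge, how much of this gain survives in the counts has not been determined. Park and Phillips (2000) find nonstandard rates for binary responses with integrated regressors, but their regressors are observed. Høst-Madsen and Händel (2000) and Schlüter, Dörpinghaus and Fettweis (2019) study information bounds for a deterministic sinusoid in white noise after one-bit quantization, where the sampling frequency is known to matter. The likelihood factorizes in that setting, whereas under (1.1) it does not.

*Our contributions:* We bound the Fisher information that the counts carry about the phase of one series relative to the others. Under bounded cross-correlations and a moment condition, it is at most $T\epsilon^{-1/3}$, up to powers of $d$ and $\log(1/\epsilon)$. This separates the latent and observed problems by a power of $\epsilon$, even when the correlation assumption of DLP holds uniformly at all lags.

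For sparse VAR models made of stochastic cycles of frequency $\omega$, with fair binary marginals, we find the minimax rate. Up to logarithms, the squared error per cycle is
$$\frac{\epsilon}{T\Delta^2},\qquad \Delta=\min_{q\ge1}\{\operatorname{dist}(q\omega,\pi\mathbb Z)+q^2\epsilon\}.$$
For one cycle and $T\ge1/\epsilon$, this gives the following comparison, with logarithms omitted.

| Data | Squared error | Error when $\epsilon=1/T$ |
|---|---|---|
| Gaussian | $\epsilon/T$ | $T^{-1}$ |
| Fair binary, almost every $\omega$ | $\epsilon^{1/3}/T$ | $T^{-2/3}$ |
| Fair binary, rational $\omega/\pi$ | $1/(\epsilon T)$ | no polynomial rate |

In the fair binary case the rate is attained by a Yule–Walker estimator built on the inverse link. For asymmetric binary marginals, we show that the inverse link estimator of $\Gamma_Z(0)$ can be polynomially suboptimal.

*Organization:* Section 2 introduces the parametrization and assumptions. Section 3 states the information bounds, and Section 4 treats sparse latent cycles. Section 5 concludes. Proofs are in Appendices A–C.

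*Notation:* Put $\rho=\sqrt{1-\epsilon}$, $L=\log(1/\epsilon)$ and $\langle x\rangle=\operatorname{dist}(x,\pi\mathbb Z)$. The Euclidean, spectral, Frobenius and $L^2$ norms are $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_2$. Unless stated otherwise, positive constants $c,C$ depend only on the constants in Section 2.3. Throughout, $\epsilon$ is smaller than such a constant.

## 2 Preliminaries

### 2.1 Persistent autoregressions and phase shifts

Write $\Gamma_Z(0)=BB'$ with $B$ invertible. The identity $\Gamma_Z(0)=\Psi\Gamma_Z(0)\Psi'+\epsilon\Gamma_Z(0)$ shows that $B^{-1}\Psi B=\rho O$ with $O$ orthogonal. Hence $Z_t=BS_t$, where
$$S_t=\rho OS_{t-1}+\sqrt\epsilon\,\xi_t,\qquad S_t\sim N(0,I_d), \tag{2.1}$$
and the $\xi_t$ are independent $N(0,I_d)$.

Let $a_1,\dots,a_d$ be unit vectors. Let $K$ be skew-symmetric with $KO=OK$ and $\|K\|\le1$; one choice is $(O-O')/2$. A *phase shift family* is defined by
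$$Z_{1,t}=a_1'e^{\theta K}S_t,\qquad Z_{j,t}=a_j'S_t\quad(j\ge2). \tag{2.2}$$
We write this as $Z_t=B_\theta S_t$, denote the rows of $B_\theta$ by $b_i'$, and consider only $\theta$ for which $B_\theta$ is invertible. Each member satisfies (1.2) with $\Psi_\theta=\rho B_\theta OB_\theta^{-1}$.

**Example 2.1 (Stochastic cycle).** Identify $\mathbb R^2$ with $\mathbb C$ and let
$$S_t=\rho e^{\mathrm i\omega}S_{t-1}+\sqrt\epsilon\,\xi_t,\qquad Z_{1,t}=\operatorname{Re}(e^{\mathrm i\theta}S_t),\qquad Z_{2,t}=\operatorname{Re}S_t.$$
This is the standard cycle of Harvey (1989), seen at two phases. Here $\Gamma_{Z,12}(h)=\rho^{|h|}\cos(h\omega+\theta)$ and
$$\Psi_\theta=\frac{\rho}{\sin\theta}\begin{pmatrix}\sin(\theta+\omega)&-\sin\omega\\ \sin\omega&\sin(\theta-\omega)\end{pmatrix}. \tag{2.3}$$
We use polar coordinates $S_t=R_te^{\mathrm i\varphi_t}$.

### 2.2 Quantities of interest

The map $F_i^{-1}\circ\Phi$ jumps on the locally finite set $\mathcal Q_i=\{\Phi^{-1}(F_i(n)):n\ge0\}\cap\mathbb R$. Let $p_\theta$ be the probability mass function of $X=(X_1,\dots,X_T)$ in a phase shift family. Its support does not depend on $\theta$, and its Fisher information is
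$$I_T(\theta)=\sum_x\frac{(\partial_\theta p_\theta(x))^2}{p_\theta(x)}.$$

For cycles we also need
$$\Delta=\Delta(\omega,\epsilon)=\min_{q\in\mathbb N}\{\langle q\omega\rangle+q^2\epsilon\},\qquad \epsilon\le\Delta\le(\pi+1)\epsilon^{1/3}. \tag{2.4}$$
The upper bound holds because Dirichlet's theorem provides $q\le\epsilon^{-1/3}$ with $\langle q\omega\rangle\le\pi\epsilon^{1/3}$.

### 2.3 Assumptions

All marginals are nondegenerate. Fix $c_0\in(0,1)$.

**Assumption 1.** There are $r>2$ and $M<\infty$ such that $\max_i\mathrm E X_{i,t}^r\le M$.

**Assumption 2.** We have $\lambda_{\min}(\Gamma_Z(0))\ge c_0$, and $|\Gamma_{Z,1j}(h)|\le1-c_0$ for all $j\ne1$ and $h\in\mathbb Z$.

**Assumption 3.** The frequency $\omega$ lies in $(0,\pi)$, and $\Theta\subset(0,\pi)$ is an interval of length at least $c_0$. For all $\theta\in\Theta$, the numbers $\sin\omega$, $\sin\theta$ and $|\sin(\omega\pm\theta)|$ are at least $c_0$.

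The moment and correlation conditions correspond to those of DLP. Assumption 3 replaces Assumption 2 for cycles. It keeps the correlations away from $\pm1$ at lags 0 and 1, the only lags our estimators use. For every $\omega\in(0,\pi)$ it holds with some $\Theta$ and $c_0$.

## 3 Information inequalities for the count series

Put $\eta=10\sqrt{dL\epsilon}$. For $x\in\mathbb R^d$ define
$$D_i(x)=\min_{h\in\mathbb Z}\Big\{\sqrt{|h|}+\eta^{-1}\operatorname{dist}(b_i'O^hx,\mathcal Q_i)\Big\},\qquad D_*=\min_{j\ne1}D_j,$$
$$D(x)=\min\big\{1+\max(D_1(x),D_*(x)),\ \epsilon^{-1/2}\big\}.$$
Informally, $D(x)^2$ is the length of the shortest time window around state $x$ in which both series 1 and some other series could touch a jump.

**Proposition 3.1.** *For every phase shift family, all marginals and all $T\ge1/\epsilon$,*
$$I_T(\theta)\le\frac{CdT}{\epsilon\,\lambda_{\min}(\Gamma_Z(0))}\ \mathrm E\left[\frac{|S|^2+\epsilon}{D(S)^4}\right],\qquad S\sim N(0,I_d),$$
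*where $C$ is an absolute constant.*

The bound is a single $d$-dimensional Gaussian integral. Estimating it gives our main inequality.

**Theorem 3.1.** *Suppose that Assumptions 1 and 2 hold at $\theta$, and let $T\ge1/\epsilon$. Then*
$$I_T(\theta)\le Cd^4L^2\,T\epsilon^{-1/3}.$$

A heuristic explains the exponent. A window of $n$ thresholded observations locates the state to within about $1/n$, while the state drifts by $\sqrt{n\epsilon}$. These balance at $n=\epsilon^{-1/3}$, and each such window carries information of order $n^2$.

The next result gives a separation in which the correlation assumption of DLP holds with the fixed constant $1/2$.

**Corollary 3.1.** *For each small $\epsilon$ there are two models (1.2), of a common dimension $d\le256L$, with the following properties. The eigenvalues of $\Gamma_Z(0)$ lie in $[1/2,2]$, and $|\Gamma_{Z,ij}(h)|\le1/2$ unless $i=j$ and $h=0$. Moreover, for $T\ge L^3/\epsilon$:*

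*(i) Least squares based on $Z_1,\dots,Z_T$ satisfies $\|\widehat\Psi-\Psi\|_F^2=O_P(L^2\epsilon/T)$ as $\epsilon\to0$.*

*(ii) Under Assumption 1, every estimator based on the counts satisfies $\|\widehat\Psi-\Psi\|_F^2\ge c\,\epsilon^{1/3}/(L^6T)$ with probability at least $1/4$ in one of the two models.*

## 4 Sparse estimation for latent cycles

Let $1\le m\le d/2$. The class $\mathcal C=\mathcal C(d,m,\omega,\epsilon)$ consists of the following latent series. There are $m$ disjoint, unknown pairs of coordinates. They carry independent cycles as in Example 2.1, each with its own phase in $\Theta$. The other coordinates are independent white noise. Thus $\Psi$ has at most $s=4m$ nonzero entries.

### 4.1 Estimation procedure

Choose integers $n_i$ with $0<F_i(n_i)<1$, and set
$$Y_{i,t}=1\{X_{i,t}>n_i\}=1\{Z_{i,t}>z_i\},\qquad z_i=\Phi^{-1}(F_i(n_i)).$$
For $\mathcal T\subset\{1,\dots,T-1\}$ and $h\in\{0,1\}$, define
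$$\widehat p_{ij}(h)=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}1\{Y_{i,t+h}\ne Y_{j,t}\},\qquad \widehat\Gamma_{ij}(h)=\cos(\pi\widehat p_{ij}(h)). \tag{4.1}$$
For a pair of coordinates, the *pair estimate* is the $2\times2$ matrix $\widehat\Gamma(1)\widehat\Gamma(0)^{-1}$. Before inversion, the off-diagonal entry of $\widehat\Gamma(0)$ is clipped to absolute value at most $\sqrt{1-c_0^2}$.

*Full-sample estimator:* For Bernoulli$(1/2)$ marginals, take $\mathcal T=\{1,\dots,T-1\}$. By the arcsine law, (4.1) is then the inverse link estimator of DLP with known link. If $d=2$, return the pair estimate. If $d>2$, join $i<j$ when $|\widehat\Gamma_{ij}(0)|+|\widehat\Gamma_{ij}(1)|>c_0/4$. Use the pair estimate on each joined pair and zero elsewhere. If the joined pairs overlap, return zero.

*Block estimator:* For general marginals and $d=2$, cut $\{1,\dots,T-1\}$ into consecutive blocks of length $\lfloor T/\log^2T\rfloor$, discarding the remainder. Let $\mathcal T$ be a block whose averages $\bar Y_i$ minimize $|\bar Y_1-\frac12|+|\bar Y_2-\frac12|$. Return the pair estimate.

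Neither estimator uses $\omega$ or $\epsilon$.

### 4.2 Theoretical properties

The lower bounds apply even to estimators that know $\omega$, $\epsilon$, the marginals and the pairs.

**Theorem 4.1.** *Suppose that Assumption 3 holds and $T\ge1/\epsilon$. Every estimator based on the counts satisfies*
$$\sup_{\mathcal C}\mathrm P\left[\|\widehat\Psi-\Psi\|_F^2\ge \frac{c\,s\,v}{L^3T}\right]\ge\frac17,$$
*where (i) $v=\epsilon^{1/3}$ for any marginals satisfying Assumption 1, and (ii) $v=\epsilon/\Delta^2$ for Bernoulli$(1/2)$ marginals.*

**Theorem 4.2.** *Suppose that Assumption 3 holds and the marginals are Bernoulli$(1/2)$. Let $T\ge1/\epsilon$ if $d=2$, and $T\epsilon\ge C\log(dT)$ if $d>2$. The full-sample estimator satisfies*
$$\sup_{\mathcal C}\mathrm E\|\widehat\Psi-\Psi\|_F^2\le CL\,\frac{s\,\epsilon}{T\Delta^2}.$$

The two bounds differ by a factor of order $L^4$, uniformly in the frequency. Their meaning is clearest in the local-to-unity regime. Recall that the irrationality exponent of $\alpha$ is the supremum of those $\mu$ for which $|\alpha-p/q|<q^{-\mu}$ has infinitely many solutions.

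**Corollary 4.1.** *Let $d=2$ and $\epsilon=1/T$, with Bernoulli$(1/2)$ marginals and fixed $\omega,\Theta$ satisfying Assumption 3. Let $\mathcal R_T$ be the minimax root mean squared error for $\Psi$.*

*(i) If $\omega/\pi$ is rational, then $\mathcal R_T\ge c_\omega(\log T)^{-3/2}$.*

*(ii) If $\omega/\pi$ is irrational with exponent $\mu\in[2,\infty]$, then*
$$\liminf_{T\to\infty}\frac{-\log\mathcal R_T}{\log T}=\frac2{\mu+1}.$$

*(iii) For almost every $\omega$, $\mathcal R_T=T^{-2/3+o(1)}$.*

Near a unit root, the cube-root bound is also attained for other marginals.

**Theorem 4.3.** *Let $d=2$ and $\epsilon=\log T/T$, and fix any nondegenerate marginals. For almost every $\omega$, and uniformly over $\theta$ in an interval $\Theta$ satisfying Assumption 3, the block estimator satisfies*
$$\|\widehat\Psi-\Psi\|_F+\|\widehat\Gamma(0)-\Gamma_Z(0)\|_F=O_P(T^{-2/3}\log^4T).$$

The inverse link estimator does not achieve this. For Bernoulli$(p)$ marginals, let $\ell$ be the increasing link with $\operatorname{Cov}(X_{1,t},X_{2,t})=\ell(\Gamma_{Z,12}(0))$. Extend $\ell^{-1}$ by constants outside its domain, as in DLP.

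**Proposition 4.1.** *Consider one cycle with Bernoulli$(p)$ marginals, $p\ne1/2$, and $\theta\in(0,\pi)\setminus\{\pi/2\}$. There is $c=c(p,\theta)>0$ such that, for all $\omega$ and $T\ge1/\epsilon$,*
$$\mathrm P\left[\Big|\ell^{-1}\Big(\frac1T\sum_{t=1}^T(X_{1,t}-p)(X_{2,t}-p)\Big)-\Gamma_{Z,12}(0)\Big|\ge\frac c{\sqrt{T\epsilon}}\right]\ge c.$$

When $\epsilon=\log T/T$, this error is of order at least $(\log T)^{-1/2}$, against $T^{-2/3}\log^4T$ for the block estimator.

### 4.3 Discussion

*Comparison to an observed VAR:* For one observed cycle under Assumption 3 and $T\ge1/\epsilon$, least squares has squared error $O_P(\epsilon/T)$; see Remark C.1. Fair binary observation therefore multiplies the error by at least $1/\Delta$, up to logarithms. This factor is largest at rational multiples of $\pi$, which include seasonal frequencies such as $\pi/2$ and $\pi/6$.

*Comparison to DLP:* For fair binary cycles, the factor $\epsilon^{-2}$ in their squared error bound can be lowered to $\epsilon^{-1}$, up to logarithms. At rational frequencies no estimator can lower it further. At almost every frequency it can be lowered to $\epsilon^{1/3}$, and at no frequency can it reach the Gaussian value $\epsilon$.

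## 5 Conclusions

For the persistent models studied here, counts retain only a polynomially small part of the Gaussian information about relative phase. For fair binary cycles, the loss is determined up to logarithms by the arithmetic quantity $\Delta$.

We have not optimized the logarithms or the factor $d^4$ in Theorem 3.1. For general marginals, the matching upper bound covers only one cycle with $\epsilon=\log T/T$. Whether the cube-root bound is attained for generic $O$ in higher dimensions remains open.

## Appendix A: Proofs of the main results

### A.1 Roadmap

Changing $\theta$ rotates the state as seen by series 1 and leaves the other series alone. Suppose that we instead rotate the state itself, at time $t$, by a fraction $\sigma_t$ of that angle. To first order, the counts respond in the same way if $\sigma_t=1$ whenever series 1 is at a jump and $\sigma_t=0$ whenever another series is. A constant rotation preserves the law of the state, so only the increments of $\sigma_t$ cost information.

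Lemma A.1 makes this exact. It writes the score as the conditional expectation of a Gaussian divergence, a device used by Gobet (2001) for diffusions. The new step is the choice of vector field, which needs to match the perturbation only near the jumps.

We use the bound
$$\mathrm P[\chi_d^2>50dL]\le2^{d/2}e^{-12.5dL}\le\epsilon^{12d}, \tag{A.1}$$
which follows from $\mathrm Ee^{\chi_d^2/4}=2^{d/2}$. We also use the standard consequence of Minkowski's inequality
$$\operatorname{TV}(p_{\theta_0},p_{\theta_1})\le\|\sqrt{p_{\theta_0}}-\sqrt{p_{\theta_1}}\|_2\le\frac12\int_{\theta_0}^{\theta_1}\sqrt{I_T(\theta)}\,d\theta. \tag{A.2}$$

### A.2 A bound for predictable rotations

Fix $\theta$, write $B=B_\theta$, and put $t_0=-\lceil1/\epsilon\rceil$.

**Lemma A.1.** *Let $\sigma_{t_0}=0$. For $t>t_0$, let $\sigma_t\in[0,1]$ be a measurable function of $S_{t_0},\dots,S_{t-1}$. Put*
$$J_t=\sum_{i=1}^d(1_{\{i=1\}}-\sigma_t)^2\,1\{\operatorname{dist}(Z_{i,t},\mathcal Q_i)\le\sqrt\epsilon\}.$$
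*Then, for an absolute constant $C$,*
$$I_T(\theta)\le\frac{C\|B^{-1}\|^2}{\epsilon}\Big(\sum_{t=t_0+1}^T\mathrm E[(\sigma_t-\sigma_{t-1})^2|S_{t-1}|^2]+\sum_{t=1}^T\mathrm E[(|S_t|^2+\epsilon)J_t]\Big).$$

*Proof:* Let $\chi_i:\mathbb R\to[0,1]$ be $(2/\sqrt\epsilon)$-Lipschitz, equal to 1 within distance $\sqrt\epsilon/2$ of $\mathcal Q_i$, and equal to 0 beyond distance $\sqrt\epsilon$. Put $w_t=0$ for $t\le0$. For $t\ge1$, define $w_t$ by
$$b_i'w_t=(1_{\{i=1\}}-\sigma_t)\,(b_i'KS_t)\,\chi_i(b_i'S_t),\qquad i=1,\dots,d.$$
Differentiating in $S_t$ with the past fixed gives
$$|w_t|^2+\epsilon\|\nabla_{S_t}w_t\|_F^2\le C\|B^{-1}\|^2(|S_t|^2+\epsilon)J_t. \tag{A.3}$$
Let $u_t=\sigma_tKS_t+w_t$. Since $\partial_\theta Z_{i,t}=1_{\{i=1\}}b_i'KS_t$,
$$b_i'u_t=\partial_\theta Z_{i,t}\quad\text{whenever}\quad\operatorname{dist}(Z_{i,t},\mathcal Q_i)\le\sqrt\epsilon/2. \tag{A.4}$$

For $t_0<t\le T$, define
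$$h_t=\epsilon^{-1/2}(u_t-\rho Ou_{t-1}),\qquad W=\sum_t(\xi_t'h_t-\operatorname{div}_{\xi_t}h_t).$$
By (2.1) and $u_{t_0}=0$, the derivative of $(S_t)$ with respect to $(\xi_t)$ in the direction $(h_t)$ is $(u_t)$. Because $\sigma_t$ is predictable, $h_t$ is locally Lipschitz in $\xi_t$, and it and its gradient have polynomial growth. Gaussian integration by parts in each $\xi_t$ separately therefore gives
$$\mathrm E\sum_{i,t}\partial_{i,t}f(Z)\,b_i'u_t=\mathrm E[f(Z)W] \tag{A.5}$$
for every smooth bounded function $f$ of $Z=(Z_1,\dots,Z_T)$ with bounded gradient.

The event $\{X=x\}$ says that $Z$ lies in a box whose finite endpoints belong to the sets $\mathcal Q_i$. Let $f$ be the indicator of this box, mollified coordinatewise at a scale $\nu<\sqrt\epsilon/2$. Then $\partial_{i,t}f(Z)$ vanishes unless $Z_{i,t}$ is within $\nu$ of $\mathcal Q_i$. By (A.4), the left side of (A.5) equals $\partial_\theta\mathrm Ef(Z)$. This in turn is the expectation of $f(Z)$ times the integrable Gaussian score of $Z$. Letting $\nu\to0$, dominated convergence gives
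$$\partial_\theta p_\theta(x)=\mathrm E[1\{X=x\}W].$$
The score of $X$ is thus $\mathrm E[W\mid X]$, and $I_T(\theta)\le\mathrm EW^2$.

Since $KO=OK$, we have $h_t=\sigma_tK\xi_t+h_t^\circ$ with
$$\sqrt\epsilon\,h_t^\circ=(\sigma_t-\sigma_{t-1})\rho KOS_{t-1}+w_t-\rho Ow_{t-1}.$$
The term $\sigma_tK\xi_t$ contributes nothing to $W$, because $K$ is skew-symmetric. The summands of $W$ are martingale differences. The Gaussian identity $\mathrm E(\xi'h-\operatorname{div}h)^2=\mathrm E|h|^2+\mathrm E\operatorname{tr}[(\nabla h)^2]$ then yields
$$\mathrm EW^2\le\sum_t\big(\mathrm E|h_t^\circ|^2+\mathrm E\|\nabla_{S_t}w_t\|_F^2\big).$$
Apply (A.3) and $\|B^{-1}\|\ge1$. ∎

### A.3 Proofs

*Proof of Proposition 3.1:* Starting from $\sigma_{t_0}=0$, let $\sigma_{t+1}$ be the projection onto $[0,1]$ of
$$\sigma_t\pm200/D(S_t)^2,$$
with the plus sign exactly when $D_1(S_t)\le D_*(S_t)$. Since $T\ge1/\epsilon$, the first sum in Lemma A.1 is at most $CT\,\mathrm E[|S|^2D(S)^{-4}]$.

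For the second sum, fix $t\ge1$ and let
$$\mathcal E_t=\{|S_t-O^nS_{t-n}|\le\eta\sqrt n\ \text{ for all }1\le n\le1/\epsilon\}.$$
The vector $S_t-O^nS_{t-n}$ has covariance $2(1-\rho^n)I_d\preceq2n\epsilon I_d$. So (A.1) gives $\mathrm P[\mathcal E_t^c]\le\epsilon^{11d}$.

Each of $D_1$, $D_*$ and $D$ is $\eta^{-1}$-Lipschitz, and changes by at most $\sqrt n$ under $x\mapsto O^nx$. On $\mathcal E_t$, its values at $S_t$ and $S_{t-n}$ therefore differ by at most $2\sqrt n$ for $n\le1/\epsilon$.

We claim that $J_t=0$ on $\mathcal E_t\cap\{D(S_t)\ge8\}$. Write $y=D(S_t)$, and suppose that $Z_{1,t}$ is within $\sqrt\epsilon$ of $\mathcal Q_1$. Then $D_1(S_t)\le1$, and hence $D_*(S_t)\ge y-1$. For $1\le n\le y^2/64$ we have $t-n\ge t_0$ and
$$D_1(S_{t-n})\le1+y/4<3y/4-1\le D_*(S_{t-n}),\qquad D(S_{t-n})\le5y/4.$$
So the last $\lfloor y^2/64\rfloor\ge y^2/128$ updates all have the plus sign, and each has size at least $128/y^2$ before projection. Thus $\sigma_t=1$. The same argument gives $\sigma_t=0$ if some $Z_{j,t}$ with $j\ne1$ is within $\sqrt\epsilon$ of $\mathcal Q_j$. This proves the claim.

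It follows that $J_t\le d\,8^4D(S_t)^{-4}+d\,1_{\mathcal E_t^c}$. By Cauchy–Schwarz,
$$d\,\mathrm E[(|S_t|^2+\epsilon)1_{\mathcal E_t^c}]\le Cd^2\epsilon^{11d/2}\le C\epsilon^2.$$
This term is absorbed because $D^{-4}\ge\epsilon^2$. Finally, $\|B^{-1}\|^2=1/\lambda_{\min}(\Gamma_Z(0))$. ∎

*Proof of Theorem 3.1:* By (A.1), Cauchy–Schwarz and $\epsilon^2\le D^{-4}\le1$,
$$\mathrm E\frac{|S|^2+\epsilon}{D(S)^4}\le CdL\,\mathrm ED(S)^{-4}\le CdL\Big(\epsilon^{2/3}+\int_1^{\epsilon^{-1/6}}\mathrm P[D(S)\le y]\,\frac{dy}{y^5}\Big). \tag{A.6}$$
Let $1\le y\le\epsilon^{-1/6}$. If $D(S)\le y$, there are $j\ne1$ and $|h|,|h'|\le y^2$ with
$$\operatorname{dist}(b_1'O^hS,\mathcal Q_1)\le\eta y,\qquad\operatorname{dist}(b_j'O^{h'}S,\mathcal Q_j)\le\eta y. \tag{A.7}$$
The two variables in (A.7) are standard normal with correlation $\rho^{-|h-h'|}\Gamma_{Z,1j}(h-h')$. Since $|h-h'|\le2\epsilon^{-1/3}$, its absolute value is at most $1-c_0/2$ for small $\epsilon$.

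By Lemma C.1, the event (A.7) has probability at most $C\eta^2y^2$. A union bound gives $\mathrm P[D(S)\le y]\le Cd\eta^2y^6$. The integral in (A.6) is then at most $Cd^2L\epsilon^{2/3}$, and Proposition 3.1 completes the proof. ∎

*Proof of Corollary 3.1:* Choose a power of two $d\in[128L,256L]$. Let $B_0$ be a normalized Hadamard matrix, so that it is orthogonal with entries $\pm d^{-1/2}$. Let $O$ be block diagonal with $d/2$ planar rotations by independent uniform angles. Let $K$ be block diagonal with rotations by $\pi/2$.

For $h\ne0$, the number $a_i'O^ha_j$ is an average of $d/2$ independent centered variables in $[-1,1]$. By Hoeffding's inequality, it exceeds $1/4$ in absolute value with probability at most $2e^{-d/64}\le2\epsilon^2$. A union bound provides an $O$ for which this never occurs with $1\le h\le4/\epsilon$. For larger $h$ we have $\rho^h<1/4$. So at $\theta=0$, all correlations between distinct latent variables are at most $1/4$ in absolute value.

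For $|\theta|\le1/4$, only the first row of $B_\theta$ moves, and by at most $1/4$. The autocorrelations of series 1 do not change. This gives the stated eigenvalue and correlation bounds.

Let $\mathbf e_1$ be the first basis vector, and let $b'=a_1'KB_0'$, which has unit length. Then
$$\partial_\theta\Psi_\theta|_{\theta=0}=\mathbf e_1b'\Psi_0-\Psi_0\mathbf e_1b'.$$
Rows $2,\dots,d$ of this matrix have total squared norm $\rho^2-\Psi_{0,11}^2\ge1/2$. Also $\|\partial_\theta^2\Psi_\theta\|_F\le C$, since the first two derivatives of $B_\theta$ have Frobenius norm 1. Hence $\|\Psi_\delta-\Psi_0\|_F\ge\delta/2$ for $0\le\delta\le c$.

Take the models $\theta=0$ and $\theta=\delta$, where $\delta^2=c\,\epsilon^{1/3}/(L^6T)$. The second model depends on $T$, so the pair in the statement is to be chosen for each $\epsilon$ and $T$. By Theorem 3.1 and (A.2), the two count laws are within total variation $1/2$. Le Cam's two-point argument gives (ii).

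For (i), put $N=T-1$. The least squares error is
$$\Big(N^{-1}\sum_te_{t+1}Z_t'\Big)\Big(N^{-1}\sum_tZ_tZ_t'\Big)^{-1}. \tag{A.8}$$
The first factor has expected squared Frobenius norm $\epsilon d^2/N$. Isserlis' formula and $|\Gamma_{Z,ij}(h)|\le\rho^{|h|}$ give $\mathrm E\|N^{-1}\sum_tZ_tZ_t'-\Gamma_Z(0)\|_F^2\le Cd^2/(T\epsilon)\to0$. So the second factor has spectral norm $O_P(1)$. ∎

## Appendix B: Case of latent cycles

### B.1 Lower bounds

*Proof of Theorem 4.1:* Consider one cycle first. Assumption 3 gives $\lambda_{\min}(\Gamma_Z(0))\ge c_0^2/2$. We find two phases in $\Theta$, at distance $\delta$ with $\delta^2=cv/(L^3T)$, whose count laws are within total variation $1/2$.

*Case (i):* The correlation in (A.7) is now $\cos((h-h')\omega+\theta)$. By Lemma C.1, the event (A.7) has probability at most
$$C\min\Big\{\eta y,\ \frac{\eta^2y^2}{|\sin((h-h')\omega+\theta)|}\Big\}.$$
The integral of this bound over $\theta\in(0,\pi)$ is at most $CL\eta^2y^2$. Inserting it in (A.6) and Proposition 3.1 gives
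$$\int_\Theta I_T(\theta)\,d\theta\le\bar I:=CL^3T\epsilon^{-1/3}.$$
Put $\delta^2=c_0/(2\bar I)$. The interval $\Theta$ contains at least $c_0/(2\delta)$ disjoint intervals of length $\delta$. On one of them $\int I_T\le2\delta\bar I/c_0$, and so $\int\sqrt{I_T}\le1$. By (A.2), its endpoints are the required phases.

*Case (ii):* Now $\mathcal Q_1=\mathcal Q_2=\{0\}$. Let $q$ attain the minimum in (2.4). The interval $\Theta$ contains an interval $\Theta_q$ of length $c_0/(4q)$ on which $\langle q\theta\rangle\ge c_0/4$. Fix $\theta\in\Theta_q$.

Write $S=Re^{\mathrm i\varphi}$ and suppose that $y=D(S)<\epsilon^{-1/2}$. There are $|h|,|h'|\le y^2$ such that $|\cos(\varphi+\theta+h\omega)|$ and $|\cos(\varphi+h'\omega)|$ are both at most $\eta y/R$. Since $|\cos x|\ge(2/\pi)\langle x-\pi/2\rangle$, it follows that
$$\langle\theta+(h-h')\omega\rangle\le\pi\eta y/R.$$
Multiplying the argument by $q$ gives
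$$c_0/4\le\langle q\theta\rangle\le2y^2\langle q\omega\rangle+\pi q\eta y/R.$$
One of the two terms on the right is at least $c_0/8$. Including the case $D(S)=\epsilon^{-1/2}$, we obtain
$$D(S)^{-4}\le C\big(\epsilon^2+\langle q\omega\rangle^2+\min\{1,(q\eta/R)^4\}\big).$$
The radius $R$ has density $xe^{-x^2/2}$, and $q\eta\ge\sqrt\epsilon$. Splitting at $R=q\eta$ gives
$$\mathrm E\big[(R^2+\epsilon)\min\{1,(q\eta/R)^4\}\big]\le C(q\eta)^4L\le CL^3q^4\epsilon^2.$$
Proposition 3.1 therefore yields $I_T(\theta)\le CL^3T\Delta^2/\epsilon$ on $\Theta_q$.

Put $\delta^2=c\epsilon/(L^3T\Delta^2)$. Since $\Delta\ge q^2\epsilon$ and $T\epsilon\ge1$, we have $\delta^2\le c/q^4$. For small $c$, the interval $\Theta_q$ thus contains two phases at distance $\delta$, and (A.2) applies.

*Several cycles:* Fix the pairs, and give each cycle one of its two phases, independently and uniformly at random. By (2.3), $\partial_\theta\Psi_{\theta,11}=-\rho\sin\omega/\sin^2\theta\le-c_0/2$. So the two candidate values of this entry differ by at least $c_0\delta/2$.

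Decode each phase from $\widehat\Psi$ by choosing the nearer candidate. Because the cycles are independent, each decision is wrong with probability at least $1/4$, as in Assouad's lemma. The number of errors lies in $[0,m]$ and has mean at least $m/4$. It is therefore at least $m/8$ with probability at least $1/7$. On that event, $\|\widehat\Psi-\Psi\|_F^2\ge cm\delta^2$. ∎

*Proof of Proposition 4.1:* Put $z=\Phi^{-1}(1-p)\ne0$, and write $f(S_t)=(X_{1,t}-p)(X_{2,t}-p)$. Differentiating in the scale of $S$ gives
$$\mathrm E[f(S)(R^2-2)]=\frac{d}{da}\mathrm Ef(aS)\Big|_{a=1}=2z\,\Phi'(z)\big(\Phi(z)-\Phi(z\tan(\theta/2))\big)\ne0.$$
For every $h\in\mathbb Z$ we have $\mathrm E[R_{t+h}^2-2\mid S_t]=\rho^{2|h|}(R_t^2-2)$. The projection of $f$ on $R^2-2$ is thus uncorrelated with the remainder at all lags. For $\bar f=T^{-1}\sum_tf(S_t)$, it follows that
$$\operatorname{Var}(\bar f)\ge cT^{-2}\sum_{t,u=1}^T\rho^{2|t-u|}\ge c/(T\epsilon).$$
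Inequality (C.5) below gives $\mathrm E(\bar f-\mathrm E\bar f)^4\le C/(T\epsilon)^2$. By Paley–Zygmund, $|\bar f-\mathrm E\bar f|\ge c/\sqrt{T\epsilon}$ with probability at least $c$. The result follows because $\ell^{-1}$ is monotone and has a positive derivative at $\mathrm E\bar f=\ell(\cos\theta)$. ∎

### B.2 Upper bounds

Both upper bounds use the following decomposition. Fix $i,j\in\{1,2\}$ and $h\in\{0,1\}$, excluding the trivial case $i=j$, $h=0$. Put $U_t=\mathrm E[Z_{i,t+h}\mid S_t]$.

On a large circle $|S_t|=R$, the sets $\{U_t>z_i\}$ and $\{Z_{j,t}>z_j\}$ are arcs with half-lengths
$$\alpha=\arccos\frac{z_i}{\rho^hR},\qquad\alpha'=\arccos\frac{z_j}R.$$
Their centers are at angular distance $\gamma\in[c_0,\pi-c_0]$, where $\cos\gamma=\rho^{-h}\Gamma_{Z,ij}(h)$.

Choose $R_0\ge1$, depending only on $c_0,z_1,z_2$, such that $\alpha$ and $\alpha'$ are within $c_0/4$ of $\pi/2$ for all $R\ge R_0$. The symmetric difference of the two arcs then consists of two disjoint arcs, of lengths $\gamma+\alpha-\alpha'$ and $\gamma-\alpha+\alpha'$. It covers exactly the fraction $\gamma/\pi$ of the circle, whatever the radius and thresholds.

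Let $g(Re^{\mathrm i\varphi})+\gamma/\pi$ be the indicator of this symmetric difference, computed at radius $\max(R,R_0)$. Its four endpoints are Lipschitz in $R$, so $g$ satisfies the hypotheses of Lemma C.2. If $R_t\ge R_0$, or if $z_1=z_2=0$, then
$$1\{Y_{i,t+h}\ne Y_{j,t}\}=\gamma/\pi+g(S_t)+\zeta_t. \tag{B.1}$$
Here $\zeta_t=0$ for $h=0$, and $\zeta_t$ is as in Lemma C.3 for $h=1$. We also use $\sqrt\epsilon\le C\epsilon/\Delta^2$, which follows from (2.4).

*Proof of Theorem 4.2:* The thresholds are zero, so (B.1) holds for all $t$. By the arcsine law, $\mathrm E\widehat p_{ij}(h)=\pi^{-1}\arccos\Gamma_{Z,ij}(h)$. Within each cycle, Lemmas C.2 and C.3 give
$$\mathrm E\big(\widehat\Gamma_{ij}(h)-\Gamma_{Z,ij}(h)\big)^2\le\pi^2\operatorname{Var}(\widehat p_{ij}(h))\le\frac{CL\epsilon}{T\Delta^2}.$$
Because of the clipping, the pair estimate is a Lipschitz function of these entries. This settles $d=2$, and bounds the contribution of the event that the pairs are found correctly.

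For $d>2$, the sum $|\Gamma_{Z,ij}(0)|+|\Gamma_{Z,ij}(1)|$ vanishes unless $i,j$ form a pair. For a pair it equals $|\cos\theta|+\rho|\cos(\omega\pm\theta)|\ge\rho\sin\omega\ge c_0/2$.

The chains $(Z_{2t},Z_{2t+1})$ and $(Z_{2t+1},Z_{2t+2})$ have transition operators of norm at most $\rho$ on centered $L^2$. Applying (C.5) to each shows that the pairs are found with probability at least $1-Cd^2e^{-cT\epsilon}\ge1-(dT)^{-2}$. The loss never exceeds $Cd$. So the failure event contributes at most $C/T^2\le C\epsilon/(T\Delta^2)$. ∎

*Proof of Corollary 4.1:* Theorems 4.1 and 4.2 give
$$cL^{-3/2}\le T\Delta\,\mathcal R_T\le CL^{1/2}.$$
If $q\omega\in\pi\mathbb Z$, then $T\Delta\le q^2$. This proves (i).

If $\mu'>\mu$, then $\langle q\omega\rangle\ge c\,q^{1-\mu'}$ for all $q$, with $c=c(\omega,\mu')$. Minimizing over $q$ gives $T\Delta\ge cT^{2/(\mu'+1)}$. If $1<\mu'<\mu$, infinitely many $q$ satisfy $\langle q\omega\rangle\le\pi q^{1-\mu'}$. Along $T=\lceil q^{\mu'+1}\rceil$ we then have $T\Delta\le CT^{2/(\mu'+1)}$. This proves (ii).

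Almost every number has $\mu=2$, and (2.4) gives $T\Delta\le CT^{2/3}$ for all $T$. This proves (iii). ∎

*Proof of Theorem 4.3:* Constants may now depend on $\omega,z_1,z_2$. By Borel–Cantelli, almost every $\omega$ satisfies $\langle q\omega\rangle\ge c/(q\log^{3/2}(2q))$ for all $q$. Hence $\Delta\ge c\epsilon^{1/3}/L$, and
$$\kappa_T:=\frac{L^3}{T\Delta}\le CT^{-2/3}\log^4T.$$
There are $O(L^2)$ blocks, of length $n\asymp T/L^2$. By Lemmas C.2 and C.3, each block average of $g(S_t)$ or of $\zeta_t$ has second moment at most $CL^4/(T\Delta)^2$. These averages are therefore $O_P(\kappa_T)$, uniformly over the blocks.

If (B.1) holds throughout the selected block, then $\widehat p_{ij}(h)=\gamma/\pi+O_P(\kappa_T)$. The theorem follows, since $\cos\gamma=\Gamma_{Z,ij}(h)+O(\epsilon)$. It remains to show that, when $(z_1,z_2)\ne0$, the selected block has $R_t\ge R_0$ throughout with probability tending to one. We use three facts.

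First, with probability tending to one, $R_t$ varies by at most 1 within every block. For a block starting at $u$, the sequence $\rho^{-k}e^{-\mathrm ik\omega}S_{u+k}-S_u$, $k\le n$, is a Gaussian martingale with variance at most $Cn\epsilon\le C/L$. Its maximum modulus exceeds $1/4$ with probability at most $CT^{-c}$. Moreover, $1-\rho^n\le C/L$, and the largest $R_u$ over block starts is $O_P(\sqrt{\log L})$.

Second, with probability tending to one, some block starts with $R_u\ge R_0+3$. The proportion of such blocks has a fixed positive mean. Its variance is at most $C/(T\epsilon)\to0$, because functions of $S_t$ have correlation at most $\rho^{|h|}$ at lag $h$.

Third, for fixed $a\ge R_0$ put $\beta(a)=\pi^{-1}\sum_i\arcsin(|z_i|/a)$, which is strictly decreasing. For fixed $\varphi_t$, the indicator $Y_{i,t}$ is monotone in $R_t$. Replacing $R_t$ by $a$ or by $\infty$ gives the indicator of a fixed arc. By Lemma C.2, its block averages converge in probability, uniformly over blocks, to $\pi^{-1}\arccos(z_i/a)$ or to $1/2$, respectively. So the selection criterion is at least $\beta(a)-o_P(1)$ on blocks with $R_t\le a$ throughout. It is at most $\beta(a)+o_P(1)$ on blocks with $R_t\ge a$ throughout.

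By the first fact, a block on which $R_t<R_0$ somewhere has $R_t\le R_0+1$ throughout. By the first two facts, some block has $R_t\ge R_0+2$ throughout. Since $\beta(R_0+2)<\beta(R_0+1)$, a block of the former kind is selected with probability tending to zero. ∎

## Appendix C: Technical lemmas and their proofs

### C.1 Gaussian mass near the jumps

**Lemma C.1.** *Suppose that Assumption 1 holds. Let $V,V'$ be jointly Gaussian and standard normal, with correlation $\tau$. For all $i,j$ and $\delta>0$,*
$$\mathrm P[\operatorname{dist}(V,\mathcal Q_i)\le\delta,\ \operatorname{dist}(V',\mathcal Q_j)\le\delta]\le C\min\Big\{\delta,\frac{\delta^2}{\sqrt{1-\tau^2}}\Big\}.$$

*Proof:* We may take $\delta\le1$. For $Q_{i,n}=\Phi^{-1}(F_i(n))$, Markov's inequality gives $1-\Phi(Q_{i,n})\le Mn^{-r}$. Fix $r'\in(2,r)$. Then $Q_{i,n}-1\ge\sqrt{2r'\log n}$ for all $n\ge n_0(r,M)$. Hence
$$\int_{\operatorname{dist}(x,\mathcal Q_i)\le\delta}e^{-x^2/4}\,dx\le2\delta\Big(n_0+\sum_{n\ge1}n^{-r'/2}\Big)\le C\delta.$$
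The density of $V$ is at most $e^{-x^2/4}$. For $|\tau|<1$, the joint density is at most $(1-\tau^2)^{-1/2}e^{-(x^2+x'^2)/4}$. Both bounds follow. ∎

### C.2 Averages along a cycle

For $f\in L^2(N(0,I_2))$, let $f^{(l)}$ be its projection on the Hermite polynomials of total degree $l$. These projections commute with rotations. Mehler's formula gives
$$\mathrm E[f^{(l)}(S_{t+h})\mid S_t]=\rho^{lh}f^{(l)}(e^{\mathrm ih\omega}S_t),\qquad h\ge0.$$
Put $H(f)=\sum_{l\ge1}\|f^{(l)}\|_2^2/l$. Summing covariances and using $(1-\rho^l)^{-1}\le1+2/(l\epsilon)$, we get
$$\operatorname{Var}\Big(\sum_{t=1}^nf(S_t)\Big)\le2n\|f\|_2^2+4nH(f)/\epsilon. \tag{C.1}$$
To bound $H(f)$, we use the polynomials $P=\sum_{l=1}^Jf^{(l)}/l$. They satisfy
$$\sum_{l=1}^J\|f^{(l)}\|_2^2/l=\mathrm E[f\bar P]=\|\nabla P\|_2^2,\qquad\|P\|_2\le\|\nabla P\|_2. \tag{C.2}$$

**Lemma C.2.** *Let $g(Re^{\mathrm i\varphi})=\sum_{k\ne0}g_k(R)e^{\mathrm ik\varphi}$, where $|g_k|\le C/|k|$ and each $g_k$ is $C$-Lipschitz. For all $\omega$ and $n\ge1$,*
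$$\mathrm E\Big|\sum_{t=1}^ng(S_t)\Big|^2\le C\,\frac{n\epsilon L+1}{\Delta^2}.$$

*Proof:* Put $f_k=g_k(R)e^{\mathrm ik\varphi}$ and $V_k=\mathrm E|\sum_{t=1}^nf_k(S_t)|^2$. The law of the process is invariant under rotations, so the left side equals $\sum_{k\ne0}V_k$. We bound $V_k$ in two ways.

*First bound:* Each $f_k^{(l)}$ is an eigenfunction of the transition operator, with eigenvalue $\lambda=\rho^le^{\mathrm ik\omega}$. Its contribution to $V_k$ is $\|f_k^{(l)}\|_2^2$ times
$$n+2\operatorname{Re}\sum_{h=1}^{n-1}(n-h)\lambda^h=n\frac{1-|\lambda|^2}{|1-\lambda|^2}-2\operatorname{Re}\frac{\lambda(1-\lambda^n)}{(1-\lambda)^2}\le\frac{n(1-|\lambda|^2)+4}{|1-\lambda|^2}. \tag{C.3}$$
Here $|1-\lambda|\ge|\sin k\omega|\ge2\langle k\omega\rangle/\pi$.

The hypotheses give $|f_k(x)-f_k(x')|\le C\min\{1,|x-x'|(1+1/|x|)\}$. With $\tilde S=\rho S+\sqrt\epsilon\,\xi$, conditioning on $S$ yields
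$$\sum_l(1-\rho^{2l})\|f_k^{(l)}\|_2^2\le\mathrm E|f_k(S)-f_k(\tilde S)|^2\le C\,\mathrm E\min\{1,\epsilon(1+R^2)(1+R^{-2})\}\le C\epsilon L.$$
Thus $V_k\le C(n\epsilon L+1)/\langle k\omega\rangle^2$.

*Second bound:* For $f=f_k$, the polynomial $P$ in (C.2) has angular frequency $k$. Hence $|\nabla P|\ge|k||P|/R$, and
$$|\mathrm E[f_k\bar P]|\le\|Rf_k\|_2\|P/R\|_2\le Ck^{-2}\|\nabla P\|_2.$$
So $H(f_k)\le Ck^{-4}$, and (C.1) gives $V_k\le Cn(k^{-2}+\epsilon^{-1}k^{-4})$.

*Summation:* By the second bound, the terms with $|k|>\epsilon^{-1/2}$ sum to at most $Cn\sqrt\epsilon\le Cn\epsilon/\Delta^2$. For the other terms, the two bounds together give
$$V_k\le C(n\epsilon L+1)/N_k^2,\qquad N_k=\langle k\omega\rangle+k^2\epsilon\ge\Delta.$$
We claim that
$$\#\{k\ge1:N_k\le y\Delta\}\le Cy^{3/2},\qquad y\ge1. \tag{C.4}$$
Each such $k$ gives a point $(k,k\omega-\pi p)$, for some integer $p$, in the rectangle $[0,\sqrt{y\Delta/\epsilon}]\times[-y\Delta,y\Delta]$. Cover this rectangle by $Cy^{3/2}$ cells with sides $\frac12\sqrt{\Delta/\epsilon}$ and $\frac12\Delta$. Two such points in one cell would give $N_{|k-k'|}\le3\Delta/4$, which contradicts (2.4). This proves (C.4).

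Summing over dyadic $y$ gives $\sum_kN_k^{-2}\le C\Delta^{-2}$, and the lemma follows. ∎

**Lemma C.3.** *Suppose that Assumption 3 holds. For $i,j\in\{1,2\}$, let $U_t=\mathrm E[Z_{i,t+1}\mid S_t]$ and*
$$\zeta_t=(Y_{i,t+1}-1\{U_t>z_i\})(1-2Y_{j,t}).$$
*Then $|\mathrm E\zeta_t|\le C\epsilon$ and $\operatorname{Var}(\sum_{t=1}^n\zeta_t)\le Cn\sqrt\epsilon$.*

*Proof:* Put $\psi(x)=\Phi(x/\sqrt\epsilon)-1\{x>0\}$. This function is odd away from zero, and $|\psi(x)|\le e^{-x^2/(2\epsilon)}$. Its primitive $\Lambda(x)=\int_{-\infty}^x\psi$ therefore satisfies $|\Lambda(x)|\le C\sqrt\epsilon\,e^{-x^2/(2\epsilon)}$.

The conditional mean of $\zeta_t$ given the states up to time $t$ is
$$f(S_t)=\psi(U_t-z_i)(1-2Y_{j,t}).$$
Also $\|f\|_2^2\le\mathrm E\zeta_t^2=\mathrm E|\psi(U_t-z_i)|\le C\sqrt\epsilon$. So the martingale differences $\zeta_t-f(S_t)$ have a sum with variance at most $Cn\sqrt\epsilon$.

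Choose orthonormal coordinates $(x_1,x_2)$ for $S_t$ such that $Z_{j,t}=x_1$ and $U_t=\rho(x_1\cos\gamma+x_2\sin\gamma)$. Assumption 3 gives $|\sin\gamma|\ge c_0$. For any polynomial $P$, integration by parts in $x_2$ gives
$$\mathrm E[fP]=\frac1{\rho\sin\gamma}\,\mathrm E\big[(1-2Y_{j,t})\,\Lambda(U_t-z_i)\,(x_2P-\partial_2P)\big].$$
Taking $P=1$ gives $|\mathrm E\zeta_t|\le C\epsilon$.

Now take $P$ as in (C.2). Since $\mathrm E[\Lambda(U_t-z_i)^2(1+x_2^2)]\le C\epsilon^{3/2}$, we get $|\mathrm E[fP]|\le C\epsilon^{3/4}\|\nabla P\|_2$. Hence $H(f)\le C\epsilon^{3/2}$, and (C.1) completes the proof. ∎

**Remark C.1 (Least squares for an observed cycle).** Suppose that Assumption 3 holds, $T\ge1/\epsilon$ and $\epsilon\to0$. The first factor in (A.8) is $O_P(\sqrt{\epsilon/T})$. The sample second moment matrix of $S_t$ has eigenvalues
$$\tfrac12\Big(N^{-1}\sum_tR_t^2\pm\Big|N^{-1}\sum_tS_t^2\Big|\Big).$$
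The second term is $o_P(1)$, by (C.3) with $\lambda=\rho^2e^{2\mathrm i\omega}$. Jensen's inequality gives $\mathrm E(N^{-1}\sum_tR_t^2)^{-1/2}\le\mathrm ER^{-1}<\infty$. So the second factor in (A.8) is $O_P(1)$, and the squared error is $O_P(\epsilon/T)$.

### C.3 A concentration inequality

We use the following case of Theorem 1 of Fan, Jiang and Sun (2021). Let $\{V_t\}$ be a stationary Markov chain whose transition operator has norm at most $\lambda<1$ on centered $L^2$. For $f$ with values in $[a,b]$ and $x>0$,
$$\mathrm P\Big[\Big|\frac1n\sum_{t=1}^nf(V_t)-\mathrm Ef(V_1)\Big|>x\Big]\le2\exp\Big(-\frac{1-\lambda}{1+\lambda}\,\frac{2nx^2}{(b-a)^2}\Big). \tag{C.5}$$
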